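\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[a4paper]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\T}{\mathcal{T}}

\begin{document}

\title{A short proof of the null distribution of a Ramsey-type test for linear spatial interactions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Gupta, Lee and Rossi test the linearity of a spatial autoregression with a standardized Lagrange Multiplier statistic for $p$ series coefficients. We give a short, self-contained proof that the statistic is asymptotically standard normal under the null when $p\to\infty$ and $p^3/n\to0$. The tools are moment bounds, one Taylor expansion and the classical central limit theorem. The proof allows conditional heteroskedasticity and needs only fourth moments. Consistency follows in a few more lines. We make explicit the instrument exogeneity and relevance on which the original argument relies, and show by example that the theorem fails without either.

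\medskip
\noindent\textit{Keywords:} Spatial autoregression, Specification testing, Many restrictions, Lindeberg's method.

\noindent\textit{JEL Classification:} C12, C14, C31.
\end{abstract}

\section{Introduction}

In a spatial autoregressive (SAR) model, each unit's outcome responds to a weighted average of its neighbours' outcomes. The response is usually taken to be linear. \citet{GLR}, henceforth GLR, check this restriction in the manner of \citet{Ramsey}: they add $p$ nonlinear functions of the spatial lag and apply a Lagrange Multiplier (LM) test to their coefficients. Their main result, Theorem 2, says that the standardized statistic has a standard normal null limit when $p\to\infty$ and $p^3/n\to0$. This paper gives a simpler proof.

GLR first expand the score and its covariance matrix term by term, arriving at a quadratic form in the errors. For its limit they appeal to a heteroskedastic modification of the proof of Theorem 3.3 in \citet{Gupta2018}. The usual route to such a limit, taken for instance by \citet{Korolev}, is a martingale central limit theorem. One separates the diagonal of the form, shows that a sum of conditional variances stabilizes, and verifies a Lindeberg condition for the off-diagonal part.

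We never expand the quadratic form. We keep it as the squared length of a sum of conditionally independent vectors. If $h$ is smooth and has \emph{compact support}, then
\[
x\longmapsto h\left(\frac{\|x\|^2-p}{\sqrt{2p}}\right)
\]
has third derivatives bounded uniformly in $p$. The errors can therefore be replaced by Gaussian ones, one at a time, at a total cost of order $\sqrt{p^3/n}$. For Gaussian errors the squared length is a $\chi^2_p$ variable plus $O_p(1)$, because estimating the null model changes the relevant covariance matrix only by a term of bounded rank.

We prove the theorem for GLR's statistic at their rate, and drop several of their conditions. Two hypotheses, however, need more care than their list of assumptions gives them. That list asks only that instruments and errors be uncorrelated, and it contains no condition of instrument relevance. Their proofs use stronger exogeneity as well as relevance, and we state both. Some such correction is unavoidable: Appendix B shows that the theorem is false if the list is read literally.

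The ingredients of our argument have precedents. Standardized chi-squared tests with many restrictions, and the replacement of estimated matrices by their limits, appear in \citet{HongWhite} and \citet{DIN}. \citet{CCG} follow GLR's two-stage scheme for a cluster-robust spillover test, assuming more than eight moments. The replacement method is due to \citet{Lindeberg}, and its use with smooth functions of a norm goes back at least to \citet{KuelbsKurtz}. Closest to our use of it are \citet{XZW} and \citet{Pouzo}, who treat quadratic forms of growing dimension (the latter for dimension $o(n^{1/4})$), and \citet{SZ}, who treat Euclidean norms when $p^3/n$ is small. Much sharper Gaussian approximations on balls are available; see \citet{Bentkus} and \citet{NSSU}. We use none of these results and claim no novelty for Gaussian approximation itself. Our point is that its most elementary form suffices here.

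Sections \ref{sec:setup} and \ref{sec:stat} recall the model and the statistic. Section \ref{sec:theory} states the assumptions and results, and Section \ref{sec:concl} offers closing remarks. Appendix A gives the proofs. Appendix B gives the two counterexamples, on which no proof depends.

\section{Basic setup}\label{sec:setup}

The model is
\begin{equation}\label{model}
y_i=\lambda w_i'y+f(w_i'y)+x_i'\beta+\epsilon_i,\qquad i=1,\ldots,n,
\end{equation}
where $w_i'$ and $x_i'$ are the rows of an $n\times n$ weight matrix $W$ and an $n\times k$ regressor matrix $X$. The number $k$ is fixed, regressors may be endogenous, and all variables may form triangular arrays. The hypothesis of interest is
\[
\mathcal H_0:\ f\equiv0.
\]
Put $\theta=(\lambda,\beta')'$ and $V=(Wy,X)$, with rows $v_i'$. Under $\mathcal H_0$ we have $y=V\theta+\epsilon$ exactly.

Throughout, $\|\cdot\|$ is the Euclidean or spectral norm. The letters $c$ and $K$ denote positive constants that do not depend on $n$ and may change from line to line.

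\section{Test statistic}\label{sec:stat}

Choose basis functions $\psi_1,\ldots,\psi_p$, where $p=p_n\to\infty$, and set $q=p+k+1$. Let $U$ be the $n\times q$ matrix with rows
\[
u_i'=\big(\psi_1(w_i'y),\ldots,\psi_p(w_i'y),v_i'\big).
\]
Let $Z$ be an $n\times m$ instrument matrix with rows $z_i'$, where $q\le m=O(p)$. Define
\[
\hat M=\frac{Z'Z}{n},\qquad \hat J=\frac{Z'U}{n},\qquad \hat N=\frac{Z'V}{n},\qquad \hat A=\hat M^{-1}\hat J .
\]
Thus $\hat N$ consists of the last $k+1$ columns of $\hat J$. Two-stage least squares applied to the linear model gives
\[
\hat\theta=(\hat N'\hat M^{-1}\hat N)^{-1}\hat N'\hat M^{-1}\frac{Z'y}{n},\qquad
\hat\epsilon=y-V\hat\theta,\qquad
\hat\Omega=\frac1n\sum_i\hat\epsilon_i^2z_iz_i'.
\]
GLR's statistic is
\begin{equation}\label{stat}
\T=\frac{n\hat d'\hat H^{-1}\hat d-p}{\sqrt{2p}},\qquad
\hat d=-\frac2n\hat A'Z'\hat\epsilon,\qquad
\hat H=4\hat A'\hat\Omega\hat A .
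\end{equation}

\section{Asymptotic theory}\label{sec:theory}

Write $M=\E\hat M$, $J=\E\hat J$, $N=\E\hat N$, $L=\E(U'U/n)$ and $A=M^{-1}J$. The following conditions are to hold for all large $n$, uniformly in the indices.

\begin{assumption}\label{a:err}
There is a $\sigma$-field $\G=\G_n$ such that $Z$ is $\G$-measurable and, given $\G$, the $\epsilon_i$ are independent with
\[
\E(\epsilon_i\mid\G)=0,\qquad \sigma_i^2:=\E(\epsilon_i^2\mid\G)\ge c,\qquad \E(\epsilon_i^4\mid\G)\le K.
\]
\end{assumption}

\begin{assumption}\label{a:mom}
$\E z_{il}^4+\E u_{is}^4\le K$ and $\|M\|+\|M^{-1}\|+\|L\|\le K$.
\end{assumption}

\begin{assumption}\label{a:dep}
The sums $\sum_{i\ne j}|\mathrm{cov}(z_{il}z_{is},z_{jl}z_{js})|$ and $\sum_{i\ne j}|\mathrm{cov}(z_{il}u_{is},z_{jl}u_{js})|$ are at most $Kn$.
\end{assumption}

\begin{assumption}\label{a:rank}
The smallest eigenvalue of $J'J$ is at least $c$.
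\end{assumption}

Assumptions \ref{a:mom} and \ref{a:dep} are contained in GLR's Assumptions 5 and 6. Assumption \ref{a:err} is their Assumption 1 read conditionally on the instruments, with four moments in place of $4+\delta$. The proofs of their Theorems A1 and 1 factor joint moments of $Z$ and $\epsilon$ as under independence, while their text allows conditional heteroskedasticity. Our formulation covers both cases.

Assumption \ref{a:rank} is instrument relevance. GLR use it in the form $\|\hat H^{-1}\|=O_p(1)$ in the proof of their Theorem 1, and as an eigenvalue bound for $\hat J'\hat M^{-1}\hat J$ in the proof of their Theorem 3. They infer the rank condition from eigenvalue bounds on $L$, but $L$ does not involve the instruments. Their conditions on $W$, on $(I-\lambda W)^{-1}$ and on the approximation rate $\nu$ are not needed below.

Two conventions shorten the exposition. We write $\hat B\approx B$ if
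\[
\|B\|=O_p(1)\qquad\text{and}\qquad\|\hat B-B\|=O_p(p/\sqrt n).
\]
We call a symmetric matrix \emph{well conditioned} if its eigenvalues lie in a fixed interval $[c,K]$ with probability tending to one. Let
\[
g=\frac{Z'\epsilon}{\sqrt n},\qquad
\tilde\Omega=\frac1n\sum_i\epsilon_i^2z_iz_i',\qquad
\Omega=\frac1n\sum_i\sigma_i^2z_iz_i'.
\]
Note that $\Omega$ is the covariance matrix of $g$ given $\G$. It may be random, and we do not need it to converge.

\begin{lemma}\label{l:mom}
Suppose that Assumptions \ref{a:err}--\ref{a:rank} hold and $p^2/n\to0$. Then $\|g\|^2=O_p(p)$, $\hat M\approx M$, $\hat J\approx J$ and $\tilde\Omega\approx\Omega$. Moreover, $J'M^{-1}J$, $N'M^{-1}N$ and $A'\Omega A$ are well conditioned.
\end{lemma}

\subsection{Null distribution}

The probabilistic content of the proof is the following inequality, whose constant does not depend on the dimension.

\begin{lemma}\label{l:swap}
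Let $h:\R\to\R$ be smooth with compact support, let $p\ge1$, and put $F(x)=h\big((\|x\|^2-p)/\sqrt{2p}\big)$ for $x\in\R^q$. Let $a_1,\ldots,a_n\in\R^q$ be nonrandom, and let $\xi_1,\ldots,\xi_n$ be independent real variables with mean zero and finite third moments. If $G$ is a centred Gaussian vector with the same covariance matrix as $\sum_ia_i\xi_i$, then
\[
\Big|\E F\Big(\sum_ia_i\xi_i\Big)-\E F(G)\Big|\le K_h\sum_i\|a_i\|^3\,\E|\xi_i|^3,
\]
where $K_h$ depends only on $h$.
\end{lemma}

To bring $\T$ into this form, define
\[
\Pi=N(N'M^{-1}N)^{-1}N'M^{-1},\qquad C_0=(A'\Omega A)^{-1/2}A',\qquad C=C_0(I-\Pi),
\]
with $C_0=0$ if $A'\Omega A$ is singular. These matrices are $\G$-measurable and, by Lemma \ref{l:mom}, have norm $O_p(1)$. The matrix $C_0$ standardizes the score. The matrix $\Pi$, of rank $k+1$, accounts for the estimation of $\theta$.\footnote{Theorem \ref{t:approx} below takes the place of GLR's Theorem 1. It avoids inverting the matrix $H$ in their (4.6), whose last $k+1$ rows and columns are zero.}

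\begin{theorem}\label{t:approx}
Suppose that $\mathcal H_0$ and Assumptions \ref{a:err}--\ref{a:rank} hold and $p^3/n\to0$. Then $\T$ is defined with probability tending to one, and
\[
\T=\frac{\|Cg\|^2-p}{\sqrt{2p}}+o_p(1).
\]
\end{theorem}

Applying Lemma \ref{l:swap} to $Cg$, conditionally on $\G$, gives GLR's main theorem.

\begin{theorem}\label{t:null}
Suppose that $\mathcal H_0$ and Assumptions \ref{a:err}--\ref{a:rank} hold and $p^3/n\to0$. Then $\T\overset{d}{\to}\mathcal N(0,1)$.
\end{theorem}

\subsection{Power properties: Consistency}

Away from the null, write $f=\sum_{j\le p}\alpha_j\psi_j+r$ and $\alpha=(\alpha_1,\ldots,\alpha_p)'$. Consider
\[
\mathcal H_1:\ \liminf_{n\to\infty}\|\alpha\|>0\quad\text{and}\quad\sup_z|r(z)|=o_p(1).
\]
This covers GLR's alternative of a fixed nonzero series coefficient. Their Theorem 3 also assumes eigenvalue bounds, uniform over the parameter space, for a residual covariance matrix and its derivatives. We keep only the consequence that $\T$ is defined.

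\begin{theorem}\label{t:power}
Suppose that $\mathcal H_1$ and Assumptions \ref{a:err}--\ref{a:rank} hold, that $p^3/n\to0$, and that $\hat H$ is invertible with probability tending to one. Then $\mathbb P(\T>t)\to1$ for every $t$.
\end{theorem}

\section{Conclusion}\label{sec:concl}

The null distribution of GLR's test follows from two replacements: estimated matrices by their targets, and the errors by Gaussian ones. Each costs $O_p(\sqrt{p^3/n})$, so one rate condition serves both, and the same condition delivers consistency. Spatial dependence enters only through the variance bounds behind Lemma \ref{l:mom}. We have not revisited GLR's results on local alternatives or on quadratic moments.

\section*{Appendix A: Proofs}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

When $p^2/n\to0$, the relation $\approx$ is transitive and is preserved by sums, products and transposes. If $B$ is well conditioned and $\hat B\approx B$ is symmetric, then $\hat B$ is well conditioned too. In that case $\hat B^{-1}\approx B^{-1}$, since $\hat B^{-1}-B^{-1}=\hat B^{-1}(B-\hat B)B^{-1}$.

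\begin{proof}[Proof of Lemma \ref{l:mom}]
We have $\E\|g\|^2=\E\,\mathrm{tr}\,\Omega\le Kp$. Each of $\hat M-M$, $\hat J-J$ and $\tilde\Omega-\Omega$ has $O(p^2)$ entries, all with second moment at most $K/n$. This follows from the fourth moment bounds, together with Assumption \ref{a:dep} for the first two matrices and conditional independence for the third. Their Frobenius norms, and hence their spectral norms, are therefore $O_p(p/\sqrt n)$.

It follows that $\hat M$ is well conditioned. So is $\Omega$, because $c\hat M\le\Omega\le K\hat M$. The Cauchy--Schwarz inequality gives $\|J\|^2\le\|M\|\|L\|\le K$. With Assumption \ref{a:rank}, the singular values of $J$, and hence those of $N$ and $A$, lie in some interval $[c,K]$. This proves the remaining claims.
\end{proof}

\begin{proof}[Proof of Lemma \ref{l:swap}]
Fix $x\in\R^q$ and a unit vector $e$. The function $\varphi(t)=(\|x+te\|^2-p)/\sqrt{2p}$ is quadratic, so
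\[
\frac{d^3}{dt^3}F(x+te)=h^{(3)}(\varphi)\,\dot\varphi^3+3h^{(2)}(\varphi)\,\dot\varphi\,\ddot\varphi ,
\]
where dots denote derivatives in $t$. Moreover
\[
\ddot\varphi=\sqrt{2/p}\le\sqrt2,\qquad
\dot\varphi^2\le\frac{2\|x+te\|^2}{p}\le2+3|\varphi| .
\]
The third derivative vanishes unless $\varphi$ lies in the support of $h$. It is therefore bounded by a constant $\kappa$ that depends only on $h$.

Take $\eta_i\sim\mathcal N(0,\E\xi_i^2)$, independent of each other and of the $\xi_i$. Then $\sum_ia_i\eta_i$ has the law of $G$, and $\E|\eta_i|^3\le2\E|\xi_i|^3$. With $S_i=\sum_{j<i}a_j\xi_j+\sum_{j>i}a_j\eta_j$, the difference to be bounded telescopes into
\[
\sum_i\big\{\E F(S_i+a_i\xi_i)-\E F(S_i+a_i\eta_i)\big\}.
\]
Expand $t\mapsto F(S_i+ta_i)$ to second order at zero. The variables $\xi_i$ and $\eta_i$ are independent of $S_i$ and share their first two moments, so the Taylor polynomials have equal expectations. The remainders contribute at most $\kappa\|a_i\|^3(\E|\xi_i|^3+\E|\eta_i|^3)/6$. Summing over $i$ gives the claim with $K_h=\kappa/2$.
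\end{proof}

\begin{proof}[Proof of Theorem \ref{t:approx}]
Define $\hat\Pi$ like $\Pi$, with $\hat M$ and $\hat N$ in place of $M$ and $N$. By Lemma \ref{l:mom}, $\hat A\approx A$ and $\hat\Pi\approx\Pi$. Under $\mathcal H_0$,
\begin{equation}\label{theta}
\sqrt n(\hat\theta-\theta)=(\hat N'\hat M^{-1}\hat N)^{-1}\hat N'\hat M^{-1}g .
\end{equation}
Hence $\|\hat\theta-\theta\|^2=O_p(p/n)$ and $Z'\hat\epsilon/\sqrt n=(I-\hat\Pi)g$.

Let $\hat B$ and $B$ be the matrices with rows $\hat\epsilon_iz_i'/\sqrt n$ and $\epsilon_iz_i'/\sqrt n$. Since $\hat\epsilon_i-\epsilon_i=-v_i'(\hat\theta-\theta)$ and $\E\|v_i\|^2\|z_i\|^2\le Kp$,
\[
\|\hat B-B\|^2\le\|\hat\theta-\theta\|^2\,\frac1n\sum_i\|v_i\|^2\|z_i\|^2=O_p(p^2/n).
\]
Also $\|B\|^2=\|\tilde\Omega\|=O_p(1)$. Thus $\hat\Omega=\hat B'\hat B\approx B'B=\tilde\Omega\approx\Omega$. In particular $\hat H/4\approx A'\Omega A$, so $\hat H$ is well conditioned.

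Substitution in \eqref{stat} now gives
\begin{equation}\label{exact}
n\hat d'\hat H^{-1}\hat d=g'\Big[(I-\hat\Pi)'\hat A(\hat A'\hat\Omega\hat A)^{-1}\hat A'(I-\hat\Pi)\Big]g .
\end{equation}
The matrix in brackets is $\approx C'C$, and $\|g\|^2=O_p(p)$. So \eqref{exact} equals $\|Cg\|^2+O_p(p^2/\sqrt n)$, and the error is $o_p(\sqrt p)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:null}]
Write $Cg=\sum_ia_i\epsilon_i$, where the vectors $a_i=Cz_i/\sqrt n$ are $\G$-measurable. Since $\E\|z_i\|^3\le(\E\|z_i\|^4)^{3/4}\le Kp^{3/2}$,
\[
\sum_i\|a_i\|^3\le\|C\|^3n^{-3/2}\sum_i\|z_i\|^3=O_p\big(\sqrt{p^3/n}\big)=o_p(1).
\]
Let $\Gamma=C\Omega C'$, the covariance matrix of $Cg$ given $\G$, and let $\zeta\sim\mathcal N(0,I_q)$ be independent of $\G$. For $h$ and $F$ as in Lemma \ref{l:swap}, that lemma shows that $\E\{F(Cg)-F(\Gamma^{1/2}\zeta)\mid\G\}=o_p(1)$. As $F$ is bounded uniformly in $n$,
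\begin{equation}\label{compare}
\E F(Cg)-\E F(\Gamma^{1/2}\zeta)\to0 .
\end{equation}

With probability tending to one we have $C_0\Omega C_0'=I_q$, and then
\[
\Gamma-I_q=-C_0\Pi\Omega C'-C_0\Omega\Pi'C_0'.
\]
This symmetric matrix has rank at most $2(k+1)$ and norm $O_p(1)$. Diagonalizing it conditionally on $\G$ shows that $\zeta'(\Gamma-I_q)\zeta=O_p(1)$. Since $q-p$ is fixed,
\[
\|\Gamma^{1/2}\zeta\|^2=\zeta_1^2+\cdots+\zeta_p^2+O_p(1).
\]
The classical central limit theorem for the $\zeta_j^2$ now gives $\E F(\Gamma^{1/2}\zeta)\to\E h(\zeta_1)$. By \eqref{compare}, $\E F(Cg)$ has the same limit. Smooth compactly supported functions determine convergence in distribution, so $(\|Cg\|^2-p)/\sqrt{2p}\overset{d}{\to}\mathcal N(0,1)$. Theorem \ref{t:approx} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:power}]
Put $\rho_i=r(w_i'y)$ and $b=(\alpha',(\theta-\hat\theta)')'$. Then $\hat\epsilon=Ub+\epsilon+\rho$, and $\|b\|\ge\|\alpha\|\ge c$ for large $n$. By Lemma \ref{l:mom} and the bound $\|Z'\rho/n\|\le\|\hat M\|^{1/2}\sup_z|r(z)|$,
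\[
\big\|\hat d+2\hat J'\hat M^{-1}\hat Jb\big\|=\frac2n\big\|\hat A'Z'(\epsilon+\rho)\big\|=o_p(1).
\]
Since $\hat J'\hat M^{-1}\hat J$ is well conditioned, $\|\hat d\|\ge c\|b\|$ with probability tending to one. The moment bounds give
\[
\|\hat H\|\le4\|\hat A\|^2\,\mathrm{tr}\,\hat\Omega
\le\frac{12\|\hat A\|^2}{n}\sum_i\|z_i\|^2\big(\|u_i\|^2\|b\|^2+\epsilon_i^2+\rho_i^2\big)=O_p(p^2)\,\|b\|^2 .
\]
Therefore
\[
\frac{p}{n\hat d'\hat H^{-1}\hat d}\le\frac{p\|\hat H\|}{n\|\hat d\|^2}=O_p(p^3/n)=o_p(1),
\]
and $\T\to\infty$ in probability.
\end{proof}

\section*{Appendix B: The need for exogeneity and relevance}

Both examples below satisfy $\mathcal H_0$ and GLR's Assumptions 1--6 as printed, yet $\T$ is not asymptotically standard normal. They share the following design.

Let $n$ be even and $p=\lfloor n^{1/4}\rfloor$. Group the units into independent pairs $\{i,i^*\}$ and set $w_i'y=y_{i^*}$. Let the $\epsilon_i$ be independent symmetric signs, let each $s_i$ be uniform on $[-1,1]$, and set $y_i=s_i+\epsilon_i$, so that $\lambda=0$. Take $\psi_j(t)=\sqrt2\sin(2\pi jt)$, which gives $\psi_j(w_i'y)=\psi_j(s_{i^*})$. The instruments have the form that GLR recommend:
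\[
z_i=\big(\psi_1(s_{i^*}),\ldots,\psi_{m-3}(s_{i^*}),\,s_{i^*},\,1,\,s_i\big)'.
\]

In both examples $\E(s_i\mid s_{i^*})=0$, and each single $\epsilon_i$ is independent of $Z$. The $\psi_j(s_i)$ are orthonormal with mean zero, and $\sum_{j\ge1}\{\E s_i\psi_j(s_i)\}^2=1/12<1/3=\E s_i^2$. Hence $M$ is well conditioned. All variables are bounded, $W$ is a permutation matrix with zero diagonal, and $r\equiv0$. So GLR's assumptions hold, with $\Lambda=[-1/2,1/2]$ and $\nu=4$ in their notation, once $L$ is shown to be well conditioned. The relations $\hat M\approx M$ and $\hat J\approx J$ remain valid, since their proof uses only Assumptions \ref{a:mom} and \ref{a:dep}.

\begin{example}[\textit{Uncorrelated instruments are not enough}]\label{ex:one}
Let $x_i=(1,s_i)'$ and $m=p+3$. In each pair, draw one $s_i$ independently of the errors and set $s_{i^*}=-\epsilon_i\epsilon_{i^*}s_i$. The vector $u_i$ is $z_i$ with $\epsilon_{i^*}$ added to one coordinate. Hence $J=M$, and $L$ is $M$ with one diagonal entry increased by one. Thus $L$ is well conditioned and Assumption \ref{a:rank} holds.

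For every odd function $\phi$,
\[
\phi(s_i)\epsilon_i+\phi(s_{i^*})\epsilon_{i^*}=0=\phi(s_{i^*})\epsilon_i+\phi(s_i)\epsilon_{i^*}.
\]
Every coordinate of $g$ except that of the intercept is therefore zero, so $\|g\|=O_p(1)$. By \eqref{theta}, $\max_i|\hat\epsilon_i^2-1|=o_p(1)$, so $\hat\Omega$ is well conditioned. By \eqref{exact}, $n\hat d'\hat H^{-1}\hat d=O_p(1)$. Hence $\T\to-\infty$ in probability.
\end{example}

\begin{example}[\textit{Relevance cannot be omitted}]\label{ex:two}
Now let the $s_i$ be independent of each other and of $\epsilon$, so that Assumption \ref{a:err} holds. Take $x_i=(1,s_i,\psi_1(s_{i^*})+\epsilon_i)'$, $\beta=(0,1,0)'$ and $m=p+4+\lfloor p^{3/4}\rfloor$, so that $m/p\to1$. Subtracting the first coordinate of $u_i$ from the last leaves $\epsilon_i$. This is uncorrelated with the other coordinates, whose second moments are as in Example \ref{ex:one}. Hence $L$ is well conditioned.

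The same subtraction shows that $\epsilon$, and hence $\hat\epsilon$, lies in the column space of $U$. Write $\hat\epsilon=Ub$, and let $P_Z$ be the orthogonal projection onto the column space of $Z$. Whenever $\hat H$ is invertible, the Cauchy--Schwarz inequality gives
\[
n\hat d'\hat H^{-1}\hat d\ge\frac{n(b'\hat d)^2}{b'\hat Hb}\ge\frac{\|P_Z\hat\epsilon\|^2}{\max_i\hat\epsilon_i^2}.
\]
Here $N$ consists of four columns of $M$, and $g$ has covariance matrix $M$. So $N'M^{-1}N$ is well conditioned and $\hat N'\hat M^{-1}g=N'M^{-1}g+o_p(1)=O_p(1)$. By \eqref{theta}, $\max_i|\hat\epsilon_i-\epsilon_i|=O_p(n^{-1/2})$. Given $Z$ of full rank, $\epsilon'P_Z\epsilon$ has mean $m$ and variance at most $2m$. The last ratio in the display is therefore $m+O_p(\sqrt m)$. Wherever $\T$ is defined, it is at least $(m-p)/\sqrt{2p}-O_p(1)$, which diverges.
\end{example}

With the regressors and $m$ of Example \ref{ex:one} and the independent $s_i$ of Example \ref{ex:two}, the same design satisfies all of Assumptions \ref{a:err}--\ref{a:rank}, and Theorem \ref{t:null} applies.

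\end{document}
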